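\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}
\newcommand{\Enn}{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof that Quet's greedy sequence is a permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quet conjectured that a certain sequence, built greedily under a
divisibility condition on its partial sums, contains every natural number.
Shallit confirmed this with finite automata and the theorem-prover
{\tt Walnut}. In this note I give a proof consisting of a single short
induction, with no computer and no outside results. The same induction
handles Shallit's parameterized sequences $A_k$ for all $k \geq -1$.
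We also see that Quet's sequence is, up to a shift, the inverse of a
permutation of Avdispahi\'c and Zejnulahi, and use this to explain its
link with Hofstadter's ``married'' functions.
\end{abstract}

\section{Introduction}

Throughout, $\Enn = \{0,1,2,\ldots\}$, and $[0,t)$ is the set of natural
numbers smaller than $t$. Quet's sequence $(q(n))_{n \geq 0}$ starts with
$q(0)=0$ and $q(1)=1$. For $n \geq 2$, one takes $q(n) \in \Enn$ as small
as possible, subject to two conditions:
\begin{itemize}
\item[(a)] $q(n)$ differs from all earlier terms;
\item[(b)] $n-1$ divides $q(1) + \cdots + q(n)$.
\end{itemize}
We write
$$ B(n) = \frac{q(1) + \cdots + q(n)}{n-1} \qquad (n \geq 2) $$
for the quotient in (b). Both sequences are shown in Table~\ref{tab1}.

\begin{table}[H]
\begin{center}
\begin{tabular}{c|ccccccccccccccccc}
$n$ & 0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
\hline
$q(n)$ & 0&1&2&3&6&4&9&5&12&14&7&17&8&20&22&10&25\\
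$B(n)$ & & &3&3&4&4&5&5&6&7&7&8&8&9&10&10&11
\end{tabular}
\end{center}
\caption{Quet's sequence and its quotients.}
\label{tab1}
\end{table}

In the OEIS \cite{oeis}, the sequence $(q(n+1))_{n \geq 0}$ is
\seqnum{A125147}. Quet's conjecture that $q$ is a permutation of $\Enn$
was settled in 2023 by Shallit \cite[Theorem 9]{Shallit}, whose names
for $q$ and $B$ are $A_{-1}$ and $B_{-1}$. (Our indexing agrees with his
tables.) He guessed automata with $29$ and $17$ states that compute these
sequences in Zeckendorf representation, checked them using linear
representations, and had {\tt Walnut} decide the conjecture. I know of no
other proof in the literature.

Two relatives of $q$ had already been treated by hand. Venkatachala
\cite{Venkatachala}, starting from a problem of Shapovalov
\cite{Shapovalov}, studied the greedy sequence $f$ for which $n$ divides
$f(1)+\cdots+f(n)$. Avdispahi\'c and Zejnulahi \cite{AZ} studied the
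greedy sequence $z$ for which $n+1$ divides $z(2)+\cdots+z(n)$. These
authors proved that their sequences are permutations and described them
using the golden ratio; see also Dekking \cite{Dekking}. They also found
that each greedy step has just two possible outcomes, with the quotient
either staying put or increasing by $1$. That idea is theirs, and we
borrow it.

The point of this note is that one pair of inclusions gives both the
two-outcome rule for $q$ and its surjectivity, so that no description of
the individual terms is needed. Section~\ref{sec2} is the entire proof of
Quet's conjecture. The later sections are extras: Section~\ref{sec3}
extends the proof to a family containing $q$, $f$, and $z$, and
Section~\ref{sec4} recovers the connection with Hofstadter's functions,
as well as closed forms for these three sequences.

\section{Quet's sequence}
\label{sec2}

\begin{theorem}
\label{main}
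The sequence $q$ is a permutation of $\Enn$.
\end{theorem}

\begin{proof}
Put $U_n = \{q(0), \ldots, q(n)\}$. We show by induction on $n \geq 2$ that
\begin{equation}
[0,B(n)) \ \subseteq\ U_n \ \subseteq\ [0,B(n)+n).
\label{inv}
\end{equation}
This holds for $n=2$, as $U_2 = \{0,1,2\}$ and $B(2)=3$.

Assume \eqref{inv} for $n$, and let $c = B(n)$. Appending a term $x$ makes
the sum $(n-1)c+x = nc+(x-c)$, so $q(n+1)$ is the least $x \notin U_n$ with
$x \equiv c \pmod n$. By \eqref{inv}, the set $U_n$ contains every natural
number below $c$, and does not contain $c+n$. Hence
\begin{equation}
\bigl(q(n+1),\, B(n+1)\bigr) =
\begin{cases}
(c,\ c), & \text{if $c \notin U_n$;} \\
(c+n,\ c+1), & \text{if $c \in U_n$.}
\end{cases}
\label{rule}
\end{equation}
The left interval in \eqref{inv} can gain only the element $c$, and does so
only when $c \in U_n$. The right interval grows to contain $c+n$, and
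therefore $q(n+1)$. This completes the induction.

Since $q(1), \ldots, q(n)$ are distinct positive integers, their sum exceeds
$n^2/2$, and so $B(n) > n/2$. By the left inclusion in \eqref{inv}, every
natural number occurs in $q$. By (a), it occurs only once.
\end{proof}

\section{The parameterized sequences}
\label{sec3}

At the suggestion of Avdispahi\'c, Shallit \cite[Section 6.2]{Shallit}
placed $q$ in a family of sequences $A_k$, $k \geq -1$. Besides
$A_{-1}=q$ and $B_{-1}=B$, the definitions are as follows. Fix $k \geq 0$,
and put $A_k(n)=n$ for $0 \leq n \leq k$. For $n>k$, take $A_k(n)$ to be the
smallest unused natural number for which
$$ B_k(n) = \frac{A_k(k+1) + \cdots + A_k(n)}{n+k} $$
is an integer. Also put $B_k(k)=0$. Then $A_0=f$ and $A_1=z$, and we use
the customary names $h=B_0$ and $m=B_1$, with $m(0)=0$. The permutation
property is proved in \cite{Shallit} for $k=-1,0,1$.

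\begin{theorem}
\label{family}
For every $k \geq -1$, the sequence $A_k$ is a permutation of $\Enn$.
Moreover, for each $n>k$ (each $n \geq 3$, if $k=-1$), one of the following
holds:
\begin{itemize}
\item[(a)] $B_k(n) = B_k(n-1)$ and $A_k(n) = B_k(n)$;
\item[(b)] $B_k(n) = B_k(n-1)+1$ and $A_k(n) = B_k(n)+n+k-1$.
\end{itemize}
\end{theorem}

\begin{proof}
For $k=-1$, use Theorem~\ref{main} and Eq.~\eqref{rule}. For
$n \geq k \geq 0$, write $c=B_k(n)$ and $d=n+k+1$, and replace \eqref{inv} by
$$ [0,c) \ \subseteq\ \{A_k(0), \ldots, A_k(n)\} \ \subseteq\ [0,c+d). $$
This is true for $n=k$, where $c=0$ and $d=2k+1$. If it is true for $n$,
then the next term is the least unused $x$ such that $d$ divides $(d-1)c+x$.
It is $c$, with quotient $c$, if $c$ is unused; otherwise it is $c+d$, with
quotient $c+1$. These are cases (a) and (b) for $n+1$, and the inclusions
persist just as before. Finally, for $n>k$ the terms being distinct gives
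$B_k(n) \geq (n-k)^2/(2(n+k))$, which tends to infinity. So every natural
number occurs.
\end{proof}

\section{Going further}
\label{sec4}

\subsection{The inverse of Quet's sequence}

Let $I = \{2,3,4,\ldots\}$ and $r,s \in \Enn$. We say that a permutation
$\pi$ of $I$ has {\it type $(r,s)$\/} if its graph
$\{(n,\pi(n)) : n \in I\}$ consists of the points
$$ (x_j,\ x_j+j+r) \quad\text{and}\quad (y_j+j+s,\ y_j), \qquad j \geq 1, $$
for some strictly increasing sequences $(x_j)$ and $(y_j)$ in $I$. In that
case $\pi^{-1}$ has type $(s,r)$. The next lemma is a variant of the familiar
recursive construction of Wythoff's pairs \cite{Wythoff}. The relevance of
the differences $f(n)-n$ was noticed by Neretin; see
\cite[Remark 1]{Shallit}.

\begin{lemma}
\label{unique}
There is at most one permutation of $I$ of any given type.
\end{lemma}

\begin{proof}
The listed points are distinct. So a number $v \in I$ occurs in $(x_j)$
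exactly when it is not of the form $y_j+j+s$, and it occurs in $(y_j)$
exactly when it is not of the form $x_j+j+r$. Both tests involve only the
terms of the two sequences that are smaller than $v$. By induction on $v$,
both sequences are determined.
\end{proof}

It is convenient to shift Quet's sequence. For $n \geq 0$, put
$$ w(n) = q(n+2)-2, \qquad \alpha(n) = B(n+2)-2. $$
Each of $f$, $z$, $w$ fixes $0$ and $1$, and so permutes $I$.

\begin{theorem}
\label{types}
On $I$, the permutations $f$, $z$, $w$ have types $(0,0)$, $(0,1)$, $(1,0)$,
respectively. Consequently $f(f(n))=n$ and $q(n+2) = z^{-1}(n)+2$ for all
$n \geq 0$.
\end{theorem}

The identity $f(f(n))=n$ is due to Venkatachala \cite{Venkatachala}.

\begin{proof}
Let $(\pi,g,e)$ be one of $(f,h,-1)$, $(z,m,0)$, $(w,\alpha,0)$. By
Theorem~\ref{family}, each $n \geq 2$ is either
\begin{itemize}
\item a {\it flat}, where $g(n)=g(n-1)$ and $\pi(n)=g(n)$; or
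\item a {\it rise}, where $g(n)=g(n-1)+1$ and $\pi(n)=n+g(n)+e$.
\end{itemize}
Since $\pi$ is injective, no two flats are consecutive, so there are
infinitely many rises. There are also infinitely many flats, for otherwise
$\pi$ would eventually increase in steps of $2$ and could not be onto. The
values of $\pi$ at the flats increase strictly, because $g$ is nondecreasing
and $\pi$ is injective.

If $n$ is the $j$th rise, then $g(n)=g(1)+j$, so $\pi(n)-n = j+g(1)+e$. If
$n$ is the $j$th flat, then $g(n)=g(1)+(n-1)-j$, so $n-\pi(n) = j+1-g(1)$.
Thus $\pi$ has type $(g(1)+e,\ 1-g(1))$. The values $h(1)=1$, $m(1)=0$,
$\alpha(1)=1$ give the stated types, and Lemma~\ref{unique} then gives
$f=f^{-1}$ and $w=z^{-1}$.
\end{proof}

\subsection{Hofstadter's married functions}

The married functions \cite[p.~137]{Hofstadter} start from $a(0)=1$ and
$b(0)=0$, and obey
\begin{equation}
b(n) = n-a(b(n-1)), \qquad a(n) = n-b(a(n-1)) \qquad (n \geq 1).
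\label{married}
\end{equation}
Shallit \cite[Theorem 10]{Shallit} obtained the first identity below with
{\tt Walnut}. The second is also noted in \cite{Shallit}, and Dekking
\cite{Dekking} derived it from the closed forms in \cite{AZ,Stoll}. Both
follow from $w=z^{-1}$ by counting flats.

\begin{theorem}
We have $B(n)=a(n-2)+2$ for $n \geq 2$, and $m(n)=b(n)$ for $n \geq 0$.
\end{theorem}

\begin{proof}
Let $(\pi,g)$ be $(z,m)$ or $(w,\alpha)$. We saw that $\pi(i)>i$ at the rises
and $\pi(i)<i$ at the flats. As $g(0)=g(1)$, it follows that
\begin{equation}
\#\{ v \in I : v \leq t,\ \pi(v)>v \} = g(t)-g(1) \qquad (t \geq 0).
\label{count}
\end{equation}
Let $n \geq 2$, and let $i$ be a flat. If $i \leq n$, then
$\pi(i)=g(i-1) \leq g(n-1)$. If $i>n$, then $i-1$ is a rise, so
$\pi(i)=g(i-1)>g(i-2) \geq g(n-1)$. Counting the flats $i \leq n$ by their
values $v=\pi(i)$, we therefore get
$$ (n-1)-\bigl(g(n)-g(1)\bigr)
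 = \#\{ v \in I : v \leq g(n-1),\ \pi^{-1}(v)>v \}. $$
Since $z$ and $w$ are inverses, Eq.~\eqref{count} for the other pair
evaluates the right side. The two choices of $(\pi,g)$ give
$$ n-1-m(n) = \alpha(m(n-1))-1, \qquad n-\alpha(n) = m(\alpha(n-1)). $$
These equations also hold for $n=1$, as $m(0)=m(1)=0$ and
$\alpha(0)=\alpha(1)=1$. So $(\alpha,m)$ satisfies \eqref{married}, with the
same initial values as $(a,b)$. Because $0 \leq m(n-1) \leq n-1$ and
$0 \leq \alpha(n-1) \leq n$, the recurrences determine first $m(n)$ and then
$\alpha(n)$ from values already known. Hence $m=b$ and $\alpha=a$.
\end{proof}

\subsection{Closed forms}

By Lemma~\ref{unique}, to identify $f$ or $z$ we need only exhibit a
permutation of the right type. Let $\varphi=(1+\sqrt5)/2$ and
$L(j)=\lfloor j\varphi \rfloor$. We use the classical fact
\cite{Wythoff} that the numbers $L(j)$ and
$L(j)+j = \lfloor j\varphi^2 \rfloor$, for $j \geq 1$, together list each
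positive integer exactly once. With the Fibonacci numbers indexed so that
$F_1=F_2=1$, put
$$ P(j) = \begin{cases}
L(j)+1, & \text{if $j \in \{F_2,F_4,F_6,\ldots\}$;} \\
L(j), & \text{otherwise;}
\end{cases} $$
and
$$ Q(j) = \begin{cases}
L(j)-1, & \text{if $j \in \{F_1,F_3,F_5,\ldots\}$;} \\
L(j), & \text{otherwise.}
\end{cases} $$
Part (a) below goes back to \cite{Venkatachala}, and part (b) is a form of
the formula of \cite[Theorem 1.1]{AZ}. For a related modification of the
Wythoff sequences, see Mart\'{\i}nez and Malaina \cite{MM}.

\begin{theorem}
\leavevmode
\begin{itemize}
\item[(a)] The permutation $f$ exchanges $L(j)+1$ and $L(j)+j+1$ for
$j \geq 1$, and $h(n)=\lfloor n/\varphi \rfloor+1$ for $n \geq 1$.
\item[(b)] We have $z(P(j))=P(j)+j$ for $j \geq 1$, and $z(Q(j)+j)=Q(j)$ for
$j \geq 2$.
\item[(c)] We have $q(P(j)+j+2)=P(j)+2$ for $j \geq 1$, and
$q(Q(j)+2)=Q(j)+j+2$ for $j \geq 2$. This determines $q(n)$ for all
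$n \geq 4$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The stated exchanges form a permutation of $I$ of type $(0,0)$, which
must be $f$. Its rises are the numbers $L(j)+1$, so $h(n)-1$ is the number
of $j \geq 1$ with $j\varphi<n$.

(b) The identity $F_i\varphi = F_{i+1}-(-1/\varphi)^i$ gives the known
values
$$ L(F_{2i}) = F_{2i+1}-1, \qquad L(F_{2i-1}) = F_{2i} \qquad (i \geq 1); $$
compare \cite[Lemma 8]{Dekking}. So passing from the numbers $L(j)$,
$L(j)+j$ to the numbers $P(j)$, $Q(j)+j$, for $j \geq 1$, merely exchanges
$F_{2i+1}-1$ with $F_{2i+1}$ for each $i \geq 1$. If we omit $Q(1)+1=1$, the
arguments in (b) remain, and they list each element of $I$ once.

Likewise, the numbers $L(j)$ ($j \geq 2$) and $L(j)+j$ ($j \geq 1$) list
each element of $I$ once. Replacing them by $Q(j)$ and $P(j)+j$,
respectively, exchanges $F_{2i+2}$ with $F_{2i+2}-1$ for each $i \geq 1$.
So the values in (b) also list each element of $I$ once.

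The formulas in (b) thus define a permutation of $I$. The sequences
$x_j=P(j)$ and $y_j=Q(j+1)$ are nondecreasing, since $L$ is strictly
increasing, and we have just seen that neither has a repeated term. So this
permutation has type $(0,1)$, and it must be $z$.

(c) Combine (b) with $q(n+2)=z^{-1}(n)+2$.
\end{proof}

\end{document}
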